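# One Transition or Two: Minimax Rates for Off-Policy Temporal-Difference Learning with Known Drift and Unknown Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation for an elliptic diffusion whose drift and reward are known and whose diffusion matrix is not. The value function belongs to a given class of at most $2^N$ functions, whose values, Bellman residuals and noise levels are bounded after normalization. The data are $n$ independent blocks of $k$ consecutive transitions. Their starting law is unknown, and its density ratio with the stationary law is within $\varepsilon\le 1/2$ of one. For vanishing time steps, in every dimension $d\ge7$, we prove that the worst-case minimax squared error is of order

$$\min\Big\{1,\frac Nn\Big\}+\varepsilon^2\min\Big\{1,\sqrt{\frac{N}{n\,k(k-1)}}\Big\}.$$

Thus isolated transitions ($k=1$) leave a worst-case error of order $\varepsilon^2$ at every sample size, and a second consecutive transition removes this floor. One estimator attains the rate without knowing $\varepsilon$. For Euler transitions and a discounted occupation law in place of the stationary law, we also obtain an exponential separation. With two candidate functions and parameters polynomial in $d/\varepsilon$, $2^{d/3}$ isolated transitions fail at every time step, whereas a dimension-free number of pairs succeeds at a polynomially small time step.

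## 1 Introduction

Policy evaluation by temporal differences (TD) becomes delicate when the data come from a diffusion observed at high frequency, because the variance of the rescaled temporal difference diverges. Kobeissi and Bach [1] removed this divergence with a correction that uses the drift but not the diffusion matrix. They proved convergence of the corrected TD(0) for linear parametrizations and on-policy samples, and left offline observations for future work.

With nonlinear parametrizations or off-policy samples, the natural objective is the mean squared Bellman residual. Here the analysis of [1] meets a second obstacle. The mean square of the corrected temporal difference converges to the squared residual plus a *perturbating term*, proportional to $\operatorname{tr}((\sigma\sigma^\top D^2v)^2)$. The remedies proposed in [1] need increasingly long trajectories or some control over the simulator.

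Is this term a defect of one algorithm, or does it reflect information that is missing from the data? We show that the information is missing, and we determine the statistical cost up to universal constants.

### 1.1 Related literature

**Continuous-time reinforcement learning.** After [1], finite-sample guarantees with linear features were obtained by Zhu [2] and, along a stationary trajectory, by Mou [3]. Mou [4] and Yao et al. [5] treat control of diffusions from discrete transitions. Our lower bounds show that ellipticity, even together with a known drift, does not by itself make off-policy evaluation tractable.

**Double sampling.** The bias of the squared temporal difference goes back to Baird [6]; see also [7, Section 11.6]. Zhu and Ying [8] proposed using the next increment of a smooth dynamics as a second sample. Our residual estimator combines their idea with the correction of [1]. It is also the multi-step loss of [1, Appendix C.4] with the diagonal terms deleted. The main novelty here lies in the lower bounds and the resulting sharp rate.

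**Offline learning under realizability.** Chen and Jiang [9] noted that realizability and coverage suffice when each state can be sampled twice, and conjectured hardness otherwise. Xie and Jiang [10] obtained positive results under stronger coverage, and Foster et al. [11] proved the conjecture. A horizon separation between repeated and single sampling appears in [12].

The closest lower bound is that of Jia et al. [13]. They traced the hardness to poor coverage of an *aggregated* dynamics, and showed that trajectories do not remove it in general Markov decision processes. We borrow this mechanism. However, the constructions in [11, 13] choose their transition kernels freely. An Euler transition is Gaussian with a known mean, so we must hide everything in its covariance while solving a differential equation exactly. In our setting, unlike in [13], trajectories of length two already remove the hardness.

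**Other ingredients.** The estimator uses the on-policy coercivity of TD [14], adversarial test functions [15] and the median of means [16]. Lemma 3.2 is a relative of Ásgeirsson's mean value theorem [17]. The hard instances use transport by state-dependent diffusion [18] and a homogenization corrector [19].

### 1.2 Contributions

We first prove that no function of one Gaussian increment estimates the perturbating term without bias, unless the Hessian has rank at most one (Proposition 3.3).

Our main result is the rate displayed in the abstract, for finite realizable classes with bounded residuals and noise, an unknown sampling law, and vanishing time steps. Theorem 4.1 gives the upper bound in every dimension. Theorem 4.2 gives the lower bound for $d\ge7$, simultaneously in $n$, $k$, $N$ and $\varepsilon$.

Theorem 4.3 gives the exponential separation between one and two Euler transitions, relative to a discounted occupation law. Appendix C extends the upper bound to offline control with known controlled drift and uncontrolled diffusion, under coverage of the greedy policies.

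## 2 Context

### 2.1 The continuous problem

The state space is a product of $d$ circles of arbitrary lengths, and the state satisfies

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .$$

The functions $b$, $\sigma$ and the reward $r$ are smooth, and $a=\sigma\sigma^\top$ is positive definite. Write $A:B=\operatorname{tr}(AB)$ and $L=b\cdot\nabla+\frac12a:D^2$. For a discount rate $\rho>0$, the Bellman residual of $v$ is

$$g_v=\rho v-Lv-r,$$

and the value function $V$ is the solution of $g_V=0$.

An *on-policy law* is the discounted occupation law $m=\rho\int_0^\infty e^{-\rho t}\,\mathrm{Law}(X_t)\,dt$ of some initial law $\nu$. The stationary law is the case $\nu=m$. Itô's formula gives

$$\int(\rho-L)f\,dm=\rho\int f\,d\nu\qquad\text{for } f\in C^2. \tag{1}$$

We measure the error by $\mathcal E(v)=\rho^2\|v-V\|_m^2$, where $\|\cdot\|_m$ is the norm of $L^2(m)$.

### 2.2 The observations

The learner knows $\rho$, $b$ and $r$, and observes $n$ independent blocks $(X_0,\dots,X_k)$. The first state has a density $\mu$. Neither $\sigma$ nor $\mu$ is known. The term *off-policy* refers to the case $\mu\ne m$.

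Within a block, the states are either those of the diffusion at times $j\Delta t$, or those of the Euler scheme

$$X_j=X_{j-1}+\Delta t\,b(X_{j-1})+\sqrt{\Delta t}\,\sigma(X_{j-1})\xi_j ,$$

with independent standard Gaussian vectors $\xi_j$. In the first case, $\xi_j$ denotes the normalized Brownian increment. Our statements cover both cases unless we say otherwise.

Increments are observed in $\mathbb R^d$, so a block is equivalent to $X_0$ together with

$$Y_j=\Delta t^{-1/2}\big(X_j-X_{j-1}-\Delta t\,b(X_{j-1})\big),\qquad 1\le j\le k .$$

### 2.3 The corrected temporal difference

The corrected temporal difference of [1] is

$$\delta_j(v)=\frac{v(X_{j-1})-e^{-\rho\Delta t}v(X_j)+\sqrt{\Delta t}\,Y_j\cdot\nabla v(X_{j-1})}{\Delta t}-r(X_{j-1}).$$

Throughout, $c$ and $C$ denote positive universal constants, which may change between occurrences.

## 3 Asymptotic behavior of the squared temporal difference

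### 3.1 The perturbating term

The following is a quantitative form of the expansion in [1]. It is proved in Appendix B.

**Lemma 3.1.** *Let $v\in C^3$, $M=(\sigma^\top D^2v\,\sigma)(X_0)$ and $R_j=\frac12(\operatorname{tr}M-\xi_j^\top M\xi_j)$. If $k\Delta t\le1$, then for $j\le k$,*

$$\mathbb E\big[|\delta_j(v)-g_v(X_0)-R_j|^4\,\big|\,X_0\big]^{1/4}\le K\sqrt{k\Delta t}.$$

*Here $K\ge1$ is polynomial in $d$, $\rho$, the $C^1$ norms of $b,\sigma,r$, and the $C^3$ norm of $v$.*

Given $X_0$, the $R_j$ are independent and centered. Their variance $\frac12|M|_F^2=\frac12\operatorname{tr}((aD^2v)^2)$ is the perturbating term.

### 3.2 What one transition cannot reveal

For a symmetric matrix $B$, write $B[p]=p^\top Bp$.

**Lemma 3.2.** *Let $t\in\mathbb R^3$ have a rotation-invariant law. Let $a,B_1,B_2,B_3$ be symmetric matrices with $a+\sum_it_iB_i$ almost surely positive definite. The mixture $\mathbb E_t\,\mathcal N(0,a+\sum_it_iB_i)$ depends on the $B_i$ only through the quartic form $\sum_iB_i[p]^2$.*

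*Proof.* Its characteristic function at $p$ is $e^{-a[p]/2}\,\mathbb E\exp(-\frac12\sum_it_iB_i[p])$. By rotation invariance, the expectation depends only on the length of the vector $(B_i[p])_i$. □

A quartic form may be a sum of squares in several ways. This has the following consequence.

**Proposition 3.3.** *Let $H$ be symmetric and let $O$ be a nonempty open set of positive definite matrices. There is a function $f$ with*

$$\mathbb E_{Y\sim\mathcal N(0,a)}f(Y)=\operatorname{tr}((aH)^2)\quad\text{for all }a\in O$$

*if and only if $\operatorname{rank}H\le1$.*

*Proof.* We have $\mathbb E\,H[Y]^2=(a:H)^2+2\operatorname{tr}((aH)^2)$. If the rank is at most one, $f(Y)=H[Y]^2/3$ works.

Conversely, such an $f$ gives an unbiased estimator of $(a:H)^2$. For vectors $e_1,e_2$, the triples

$$(e_1e_1^\top+e_2e_2^\top,\ 0,\ 0)\quad\text{and}\quad(e_1e_1^\top-e_2e_2^\top,\ e_1e_2^\top+e_2e_1^\top,\ 0)$$

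have the same quartic form. Apply Lemma 3.2 with $t$ uniform on a small sphere, and integrate the estimator against both mixtures. Fubini's theorem applies by domination with a slightly larger covariance in $O$. It follows that $\sum_i(B_i:H)^2$ is the same for both triples, that is, $H[e_1]H[e_2]=(e_1^\top He_2)^2$. Taking orthogonal eigenvectors shows that the rank is at most one. □

### 3.3 What a second transition reveals

For $k\ge2$, define

$$U(v)=\frac1{k(k-1)}\sum_{i\ne j}\delta_i(v)\delta_j(v).$$

**Lemma 3.4.** *Suppose that $|g_v|\le1$, $|\sigma^\top D^2v\,\sigma|_F\le1$ and $\vartheta:=K\sqrt{k\Delta t}\le1$. Then*

$$\big|\mathbb EU(v)-\|g_v\|_\mu^2\big|\le C\vartheta,\qquad \mathbb EU(v)^2\le C\Big(\|g_v\|_\mu^2+\frac1{k(k-1)}+\vartheta^2\Big).$$

*Proof.* The fourth moments of the $R_j$ are bounded by a universal constant. By Lemma 3.1, $U(v)$ is therefore within $C\vartheta$ in $L^2$ of

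$$g_v^2+\frac{2g_v}k\sum_jR_j+\frac1{k(k-1)}\sum_{i\neq j}R_iR_j .$$

Given $X_0$, these three terms are orthogonal and the last two are centered. Their second moments are at most $g_v^2$, $g_v^2$ and $1/(k(k-1))$. □

Proposition 3.3 only rules out one type of estimator. The next section shows that the difference between one and two transitions holds for all estimators.

## 4 General parametrizations

### 4.1 Assumptions

The learner is given a class $\mathcal V\subset C^3$.

- **H1** The class contains $V$ and has at most $2^N$ elements, for an integer $N\ge1$.
- **H2** Every $v\in\mathcal V$ satisfies $\rho|v|\le1$, $|g_v|\le1$ and $|\sigma^\top D^2v\,\sigma|_F\le1$ everywhere.
- **H3** The on-policy law $m$ satisfies $|m/\mu-1|\le\varepsilon$, with $0\le\varepsilon\le\frac12$.

The last condition in **H2** bounds the perturbating term. From now on, $K$ is the largest constant of Lemma 3.1 over $\mathcal V$. We use the convention $1/(k(k-1))=\infty$ for $k=1$.

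### 4.2 A non-asymptotic upper bound

Fix a failure probability $\beta\in(0,1)$, and set

$$n_0=\lceil8\log(2\cdot4^N/\beta)\rceil,\qquad\lambda=\frac{n_0}n,\qquad\lambda_k=\lambda+\sqrt{\frac{\lambda}{k(k-1)}}.$$

For $v,v'\in\mathcal V$ and $f=\rho(v-v')$, define the block statistic

$$T(v,v')=f(X_0)\,\delta_1(v)-\tfrac18f(X_0)^2 .$$

Form $n_0$ groups of $\lfloor n/n_0\rfloor$ blocks. Let $\widehat T$ and $\widehat U$ be the medians of the group averages of $T$ and $U$. The estimator is

$$\hat v\in\operatorname*{argmin}_{v\in\mathcal V}\ \max\Big\{\frac{\max_{v'}\widehat T(v,v')}{\lambda},\ \frac{\widehat U(v)}{\lambda_k}\Big\}, \tag{2}$$

where the second entry is omitted if $k=1$. It does not use $\varepsilon$.

**Theorem 4.1.** *Assume **H1**, **H2** and $K\sqrt{k\Delta t}\le\lambda\le1$. With probability at least $1-\beta$, we have $\|g_{\hat v}\|_\mu^2\le C\min\{1,\lambda_k\}$. On the same event, **H3** implies*

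$$\mathcal E(\hat v)\le C\lambda+C\varepsilon^2\min\Big\{1,\sqrt{\frac\lambda{k(k-1)}}\Big\},$$

*and the weaker condition $m\le C_\mu\,\mu$ implies $\mathcal E(\hat v)\le CC_\mu\lambda_k$.*

When $\lambda>1$, every candidate has error at most $4$. The dimension, the horizon $1/\rho$ and the regularity of the coefficients enter only through the restriction on $\Delta t$.

### 4.3 Matching lower bounds

A *model* consists of a known state space, known $\rho,b,r,\mathcal V$, and a family of possible pairs $(\sigma,\mu)$ with a common constant $K$. An estimator may depend on the model and may return any function.

**Theorem 4.2.** *Let $n,k,N\ge1$, $\varepsilon\in[0,\frac12]$ and $d\ge7$. There are a model and $\Delta t_0>0$ with the following properties.*

1. *Every member satisfies $|b|\le1$, $|r|\le1$, $\frac12I\le a\le2I$, and **H1**–**H3** with $m$ the stationary law.*
2. *For every $\Delta t\le\Delta t_0$ and every estimator $\tilde v$, there is a member under which, with probability at least $1/4$,*

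$$\mathcal E(\tilde v)\ge c\min\Big\{1,\frac Nn\Big\}+c\,\varepsilon^2\min\Big\{1,\sqrt{\frac N{n\,k(k-1)}}\Big\}.$$

Theorem 4.1 with $\beta=1/8$ matches this bound. The next result shows that the floor for $k=1$ already occurs for parameters of polynomial size.

**Theorem 4.3.** *Let $\varepsilon\in(0,\frac12]$ and $d\ge C$. There is a model with two candidates such that every member satisfies $|b|\le1$, $|r|\le1$, $\frac12I\le a\le2I$ and **H1**–**H3**, with $m$ the discounted occupation law of a known initial law. Moreover, $1/\rho\le C(d/\varepsilon)^2$, the circle lengths and $K$ are at most $(d/\varepsilon)^C$, and the following hold.*

1. *For every $\Delta t>0$, any estimator based on $n\le2^{d/3}$ isolated Euler transitions has error at least $c\varepsilon^2$, with probability at least $1/4$, under some member.*
2. *For $\eta\in(0,1)$ and $\Delta t\le(\varepsilon\eta/d)^C$, the estimator (2) with $k=2$ and $n=\lceil C\eta^{-2}\rceil$ has error at most $\eta$, with probability at least $7/8$, under every member.*

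The construction works as follows. The diffusion matrix fluctuates with a hidden phase. Weighting the phase according to $m$ gives a process confined to a well. Weighting it according to $\mu$ changes the diffusion only slightly, but reverses the net transport and pushes the process out of the well.

Two different candidates can then solve the $\mu$-averaged equation everywhere except on an exponentially rare set. Under each hypothesis, the fluctuations are orthogonal to the Hessian of the corresponding candidate, which is therefore the exact value function. Finally, Lemma 3.2 makes the two kinds of fluctuations indistinguishable from one increment.

### 4.4 Discussion of the scope

The lower bounds are worst-case statements. The model of Theorem 4.2 depends on $n$, so consistency for one fixed smooth diffusion is not excluded. The construction also uses the fact that $\mu$ is unknown. For exact transitions of the diffusion, we prove the floor only for sufficiently small $\Delta t$.

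The hard candidates lie in the span of at most $N+1$ features, so a linear parametrization does not avoid the obstruction. The estimator (2) searches over $\mathcal V$, and we make no claim about its computational cost.

## 5 Conclusion

A known drift removes the divergent variance of the temporal difference, but it does not remove the double sampling problem. For finite realizable classes with bounded residuals and noise, and for vanishing time steps, isolated transitions give the rate $N/n$ on-policy and a worst-case floor of order $\varepsilon^2$ off-policy. With $k\ge2$ consecutive transitions and $N\le n$, this floor is replaced by a term of order $\varepsilon^2k^{-1}\sqrt{N/n}$, which cannot be improved in dimension at least seven.

## References

[1] Z. Kobeissi and F. Bach. On a variance-reduction correction for temporal-difference learning in the stochastic continuous setting. arXiv:2202.07960, 2022.

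[2] Y. Zhu. PhiBE: A PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535, 2024.

[3] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

[4] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

[5] C. Yao, Y. P. Zhang, L. Yang and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.

[6] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[7] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.

[8] Y. Zhu and L. Ying. Borrowing from the future: An attempt to address double sampling. *Mathematical and Scientific Machine Learning*, 2020.

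[9] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

[10] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

[11] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

[12] Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[13] Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

[14] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[15] A. Antos, C. Szepesvári and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71, 2008.

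[16] G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 2019.

[17] L. Ásgeirsson. Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Mathematische Annalen*, 113, 1937.

[18] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 68, 1987.

[19] A. Bensoussan, J.-L. Lions and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[20] A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

# A Proofs of the main results

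## A.1 Proof of Theorem 4.1

By the inequalities of Chebyshev and Hoeffding, a median of $n_0$ group averages is within $C\sqrt\lambda$ standard deviations of the mean, except with probability $e^{-n_0/8}$ [16]. There are at most $2\cdot4^N$ statistics, so all these bounds hold together with probability at least $1-\beta$. We work on this event.

For $f=\rho(v-v')$ we have $|f|\le2$. By Lemma 3.1, the standard deviation of $T(v,v')$ is at most $C\|f\|_\mu$, and its mean is within $\lambda\|f\|_\mu$ of $\langle f,g_v\rangle_\mu-\frac18\|f\|_\mu^2$. Hence

$$\big|\widehat T(v,v')-\langle f,g_v\rangle_\mu+\tfrac18\|f\|_\mu^2\big|\le C\sqrt\lambda\,\|f\|_\mu. \tag{3}$$

For $k\ge2$, Lemma 3.4 and Young's inequality give

$$\big|\widehat U(v)-\|g_v\|_\mu^2\big|\le\tfrac12\|g_v\|_\mu^2+C\lambda_k. \tag{4}$$

Since $g_V=0$, the objective in (2) is at most $C$ at $V$, and therefore also at $\hat v$. Put $g=g_{\hat v}$. By (4) and **H2**,

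$$\|g\|_\mu^2\le C\min\{1,\lambda_k\},\qquad\widehat T(\hat v,V)\le C\lambda.$$

Now let $f=\rho(\hat v-V)$, so that $\rho g=(\rho-L)f$. Since $fLf\le\frac12L(f^2)$, identity (1) applied to $f^2$ yields

$$\langle f,g\rangle_m\ge\tfrac12\|f\|_m^2. \tag{5}$$

In particular $\|f\|_m^2\le4\|g\|_m^2$, which proves the last assertion of the theorem.

Under **H3**, (5) gives $\langle f,g\rangle_\mu\ge\frac14\|f\|_\mu^2-\varepsilon\|f\|_\mu\|g\|_\mu$. Inserting this in (3), we obtain

$$\tfrac18\|f\|_\mu^2\le C\lambda+\big(\varepsilon\|g\|_\mu+C\sqrt\lambda\big)\|f\|_\mu .$$

Thus $\mathcal E(\hat v)\le\frac32\|f\|_\mu^2\le C(\lambda+\varepsilon^2\|g\|_\mu^2)$. □

## A.2 Reductions for the lower bounds

It suffices to obtain **H2** and the bound on $r$ with a universal constant in place of $1$, since $r$ and $\mathcal V$ can be divided by that constant. We may also assume $N\le n$, by replacing $N$ with $\min\{N,n\}$.

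**The limit experiment.** In the *limit experiment*, a block consists of $X_0\sim\mu$ and of vectors $Y_1,\dots,Y_k$ that are conditionally independent with law $\mathcal N(0,a(X_0))$.

For fixed coefficients, the density of $(Y_1,\dots,Y_k)$ given $X_0$ converges pointwise to this product density as $\Delta t\to0$. For the Euler scheme this is immediate. For the diffusion it follows from the parametrix expansion [20, Chapter 1], by which the rescaled short-time transition density converges locally uniformly to the Gaussian density with frozen covariance.

Scheffé's lemma gives convergence in total variation, and dominated convergence extends it to mixtures over the coefficients. It therefore suffices to work in the limit experiment. For one Euler transition, the two experiments coincide at every $\Delta t$.

**Assouad's argument [21].** Our candidates $v_\omega$ are indexed by $\omega\in\{-1,1\}^N$. Let $Q_\omega$ be the law of the data, averaged over a prior on members with value function $v_\omega$. Suppose that

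$$\mathrm{TV}(Q_\omega,Q_{\omega'})<\tfrac14\quad\text{whenever $\omega,\omega'$ differ in exactly one coordinate.} \tag{6}$$

For uniform $\omega$, any estimator of $\omega$ then errs in each coordinate with probability at least $3/8$. Consequently it makes at least $N/8$ errors with probability at least $1/4$.

In both constructions, $v_\omega=v_0+\sum_j\omega_jW_j$, the $W_j$ have disjoint supports, and $m\ge c\mu_0$ for a fixed law $\mu_0$. Given $\tilde v$, choose for each $j$ the sign that best fits $\tilde v$ in $L^2(\mu_0)$ on the support of $W_j$. Each wrong sign costs at least $\|W_j\|_{\mu_0}^2$. Hence (6) implies that, under some member and with probability at least $1/4$,

$$\mathcal E(\tilde v)\ge cN\rho^2\min_j\|W_j\|_{\mu_0}^2. \tag{7}$$

**The term $N/n$.** Take a circle of length $2\pi K_1n$, where $K_1$ is a large universal integer. Set $\rho=1$, $b=0$, $v_0=\cos z$ and $r=\frac32\cos z$. Let $W_j(z)=W(z-2\pi j)$, where $W\ne0$ is a fixed small smooth function supported in $(-1,1)$.

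Define $a_\omega=2(v_\omega-r)/v_\omega''$ on the supports of the $W_j$, and $a_\omega=1$ elsewhere. This function is smooth and lies in $[\frac12,2]$, and the value function is $v_\omega$. Take $\mu=m\propto1/a_\omega$, and let the other $d-1$ coordinates be independent stationary Brownian motions.

Changing one sign changes the law of a block by at most $C/(K_1n)$ in total variation, whatever $k$ is. So (6) holds for $K_1$ large, and (7), with $\mu_0$ uniform, gives the bound $cN/n$.

It remains to obtain the second term of Theorem 4.2 for $\varepsilon>0$. The theorem then follows by using whichever construction gives the larger bound.

## A.3 The hard family

Let $\varepsilon'=c_1\varepsilon$ and $0<\tau\le\tau_1$, where $c_1$ and $\tau_1$ are small universal constants. Fix a nonzero smooth radial function $G$ on $\mathbb R^3$, supported in the ball of radius $1/4$, with $|\nabla G|\le1$. Regard it as a function on $\mathbb T^3=\mathbb R^3/\mathbb Z^3$, and set

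$$c_0=\int(\partial_1G)^2,\qquad\kappa=c_0\tau\varepsilon',\qquad\gamma(z)=\frac{\cos z}{1-\kappa\cos z},\qquad\alpha=1+\kappa\gamma .$$

Choose $\ell\in\pi\mathbb N$ with $\kappa\ell$ larger than a universal constant, and let $\rho=\ell^{-2}$. With $D=d-6$, the state is

$$(x,y,y'),\qquad x=(z,u)\in(\mathbb R/8\ell N\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)^2,\quad y\in\mathbb T^3,\quad y'\in\mathbb T^D .$$

Densities are taken with respect to $dz$ and the uniform law in all other coordinates.

*First step: the known quantities.* Divide the $z$-circle into $N$ wells, each a translate of $[-4\ell,4\ell]$. Lemma B.1 provides functions $b$, $W$, $e$ and a density $m_0$ on one well. Extend $b$ periodically and let it be the drift of $z$. All other coordinates have zero drift.

Let $W_j$ and $e_j$ be the copies of $W$ and $e$ in well $j$. Let $\mu_0$ be the periodic extension of $m_0/N$. It is smooth and satisfies $\frac12(\alpha\mu_0)'=b\mu_0$. Set

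$$v_0=\cos u_1+\cos u_2+\cos(u_1+u_2),\qquad r=\rho v_0-\tfrac12\Delta v_0,\qquad v_\omega=v_0+\sum_j\omega_jW_j .$$

The three cosines never vanish together, so $D_u^2v_0$ never vanishes. The matrix $P(u)=D_u^2v_0/|D_u^2v_0|_F^2$ is therefore smooth, and $P:D_u^2v_0=1$. We also view $P$ as a $3\times3$ matrix acting on the $u$-coordinates.

*Second step: the fluctuations.* Fix $\omega$, and put $s=\sum_j\omega_jW_j''$ and $e_\omega=\sum_j\omega_je_j$. Since $s$ is bounded, there is a universal $K_0$ such that the $2\times2$ matrix $K_0I+2sP$ is at least $I$. Let $\Sigma$ be its positive square root. For $p=(p_0,p')\in\mathbb R\times\mathbb R^2$, define symmetric matrices $B_i(x)$ by

$$B_1[p]=p_0^2-sP[p'],\qquad B_2[p]=p_0(\Sigma p')_1,\qquad B_3[p]=p_0(\Sigma p')_2 .$$

The Hessian of $v_\omega$ is block diagonal, with blocks $s$ and $D_u^2v_0$. Direct computation gives the two key identities

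$$B_i:D_x^2v_\omega=0,\qquad\sum_iB_i[p]^2=p_0^4+s^2P[p']^2+K_0\,p_0^2|p'|^2 . \tag{8}$$

The quartic form does not depend on $\omega$.

*Third step: the two weightings.* The map $\Psi_z(\theta')=\theta'+\varepsilon'\gamma(z)G(\theta')(1,0,0)$ is a diffeomorphism of $\mathbb T^3$, with Jacobian $1+\varepsilon'\gamma\,\partial_1G$. Define

$$t(z,\theta)=\nabla G(\Psi_z^{-1}(\theta)),\qquad q(z,\theta)=\frac1{1+\varepsilon'\gamma(z)t_1(z,\theta)} .$$

Under the probability law $q\,d\theta$, the variable $\Psi_z^{-1}(\theta)$ is uniform, so $t$ has a rotation-invariant law. Under the uniform law, a change of variables gives $\int t\,d\theta=(c_0\varepsilon'\gamma,0,0)$. Set

$$A(x,\theta)=I+2e_\omega P+\tau\sum_it_iB_i,\qquad\bar A=\int A\,d\theta=I+2e_\omega P+\kappa\gamma B_1 .$$

For small $\tau_1$ we have $\frac12I\le A\le2I$. The matrix $\bar A$ is block diagonal, with blocks $\alpha$ and $I+(2e_\omega-\kappa\gamma s)P$.

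By Lemma B.2, the operator $b\,\partial_z+\frac12\bar A:D_x^2$ has a stationary density $\bar m$ with $|\bar m/\mu_0-1|\le C\kappa$. Each derivative of $\bar m$ is bounded by a universal multiple of $\bar m$. Write $D_x^2:A=\sum_{i,j}\partial_i\partial_jA_{ij}$, and let $\psi(x,\theta)$ be the solution with zero $\theta$-mean of

$$\bar m\,\Delta_\theta\psi=-D_x^2:\big(\bar m(A-\bar A)\big). \tag{9}$$

The right-hand side has zero $\theta$-mean, so $\psi$ exists. It is bounded, together with each of its derivatives, by universal constants.

*Fourth step: hiding the phase.* Let $\phi:\mathbb T^D\to\mathbb R^3$ be the random field of Lemma B.3, with parameter $J$. Let $1/h$ be a large integer and substitute $\theta=y/h+\phi(y')$. The member indexed by $(\omega,\phi)$ is

$$a=\operatorname{diag}\big(A(x,\theta),\ (1+h^2\psi(x,\theta))I_3,\ I_D\big),\qquad\sigma=a^{1/2},\qquad\mu=\mu_0\,q(z,\theta). \tag{10}$$

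*Fifth step: the assumptions.* By (8), the identity $P:D_x^2v_\omega=1$ and the definition of $e$,

$$(\rho-L)v_\omega=(\rho-b\,\partial_z-\tfrac12\Delta_x)v_\omega-e_\omega=r .$$

This proves **H1**. In well $j$, the residual of another candidate $v_{\omega'}$ equals $(\omega_j'-\omega_j)(e_j-\frac12\tau t_1W_j'')$. By Lemma B.1, this residual and the quantities $\rho v_{\omega'}$, $D^2v_{\omega'}$ and $r$ are universally bounded. This gives **H2**.

Since $h^2\Delta_y=\Delta_\theta$, equation (9) gives

$$L^*\bar m=-\partial_z(b\bar m)+\tfrac12D_x^2:(\bar mA)+\tfrac12\bar m\,\Delta_\theta\psi=0 .$$

So the stationary law is exactly $\bar m$. Finally, $\bar m/\mu=(\bar m/\mu_0)(1+\varepsilon'\gamma t_1)=1+O(\varepsilon')$, which is **H3** for small $c_1$.

## A.4 Proof of Theorem 4.2

Choose

$$\tau^2=\tau_1^2\min\Big\{1,\sqrt{\frac{N}{n\,k(k-1)}}\Big\}.$$

Since $N\le n$, we have $k\tau^2\le1$. Let $Q_\omega$ be the law of the limit experiment, averaged over $\phi$. Let $Q'_\omega$ be the same law when the middle block of $a$ in (10) is replaced by $I_3$. Since $\psi$ is bounded,

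$$\mathrm{TV}(Q_\omega,Q_\omega')\le Cnkh^2 .$$

Define a law $\Pi_\omega$ for one block as follows. Draw the state from $\mu_0$. Independently draw $t=\nabla G(\theta')$ with $\theta'$ uniform. Then draw $k$ independent centered Gaussian vectors with covariance

$$\operatorname{diag}\Big(I+2e_\omega P+\tau\sum_it_iB_i,\ I_{3+D}\Big).$$

Given $\phi$, the density of the data is a product over blocks. The $i$-th factor depends on $\phi$ only through $\theta_i=y_i/h+\phi(y_i')$, and it contains the weight $q(z_i,\theta_i)$. For $(y_1',\dots,y_n')$ outside the exceptional set of Lemma B.3, averaging over $\phi$ integrates each $\theta_i$ independently over $\mathbb T^3$.

By the third step, the densities of $Q'_\omega$ and $\Pi_\omega^{\otimes n}$ therefore agree outside that set. The $y_i'$ are independent and uniform under both laws, so

$$\mathrm{TV}(Q'_\omega,\Pi_\omega^{\otimes n})\le n^2(D+1)J^{-D}. \tag{11}$$

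Suppose that $\omega$ and $\omega'$ differ only at $j$. The laws $\Pi_\omega$ and $\Pi_{\omega'}$ have the same state marginal. Their conditional laws agree outside well $j$, which has mass $1/N$.

In the central part $|z|\le2\ell$ of that well, $e_j=0$, so (8) allows us to apply Lemma B.4. The rest of the well has relative mass at most $Ce^{-\kappa\ell/8}$. Write $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. Then

$$\mathrm{TV}(\Pi_\omega^{\otimes n},\Pi_{\omega'}^{\otimes n})^2\le n\,\mathsf H^2(\Pi_\omega,\Pi_{\omega'})\le\frac{Cn}N\Big(k(k-1)\tau^4+e^{-\kappa\ell/8}\Big). \tag{12}$$

The first contribution is at most $C\tau_1^4$. Fix $\tau_1$ small, then take $\ell$ and $J$ large and $h$ small. This proves (6), which persists for sufficiently small $\Delta t$.

By Lemma B.1, $\rho^2\|W_j\|_{\mu_0}^2\ge\kappa^2/(2N)$. So (7) gives an error of at least $c\kappa^2$, which is a universal multiple of $\varepsilon^2\tau^2$. □

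## A.5 Proof of Theorem 4.3

Use the construction with $N=1$, $\tau=\tau_1$, $J=2$, and $\ell$ the smallest multiple of $\pi$ above $8d/\kappa$. Then $\kappa$ is a universal multiple of $\varepsilon$, and $1/\rho\le C(d/\varepsilon)^2$. Replace the middle block of $a$ in (10) by $I_3$. This does not affect **H1** or **H2**.

To check **H3**, consider the probability density $m'=\bar m(1+h^2\psi)$. By (9),

$$L^*m'=h^2\Big(-\partial_z(b\bar m\psi)+\tfrac12D_x^2:(\bar m\psi A)+\tfrac12\bar m\,\Delta_{y'}\big[\psi(x,\theta)\big]\Big).$$

The derivative bounds of Lemma B.3 give $|L^*m'|\le Ch^2D^5m'$. Take the smallest integer $1/h$ for which $Ch^2D^5\le\varepsilon'\rho$.

Then $\nu=m'-\rho^{-1}L^*m'$ is a probability density with occupation law $m'$. Both $\nu/\mu_0$ and $m'/\mu$ equal $1+O(\varepsilon')$. The map from initial laws to occupation laws is linear and preserves order. Hence the occupation law $m$ of the known law $\mu_0$ satisfies $m/m'=1+O(\varepsilon')$, and **H3** follows for small $c_1$.

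Since $\ell$ and $1/h$ are polynomial in $d/\varepsilon$, so are the circle lengths and $K$.

For isolated Euler transitions, the averaged law of the data is exactly $Q'_\omega$, at every $\Delta t$. By (11) and (12) with $k=1$,

$$\mathrm{TV}(Q'_1,Q'_{-1})\le2n^2d\,2^{6-d}+C\sqrt{ne^{-d}} .$$

This is below $1/4$ when $n\le2^{d/3}$ and $d\ge C$. Part 1 follows from (7). Part 2 is Theorem 4.1 with $N=1$, $k=2$ and $\beta=1/8$. □

# B Technical lemmas

## B.1 Expansion of the temporal difference

*Proof of Lemma 3.1.* Condition on $X_0$, and let $K$ change from line to line. Boundedness of the coefficients and the Burkholder inequalities show that the state stays within $K\sqrt{k\Delta t}$ of $X_0$ in $L^{12}$ throughout the block. Since $b$ and $\sigma$ are Lipschitz, the same inequalities give

$$\|Y_j-\sigma(X_0)\xi_j\|_{L^{12}}\le K\sqrt{k\Delta t}.$$

By Taylor's formula,

$$\Big|\delta_j(v)-(\rho v-b\cdot\nabla v-r)(X_{j-1})+\tfrac12D^2v(X_{j-1})[Y_j]\Big|\le K\sqrt{\Delta t}\,(1+|Y_j|)^3 .$$

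Replace $X_{j-1}$ by $X_0$ and $Y_j$ by $\sigma(X_0)\xi_j$, and apply Hölder's inequality. All the constants involved are polynomial in the stated quantities. □

## B.2 The dynamics in a well

Call a function *uniformly smooth* if it and its derivatives are bounded by constants that depend only on the order of differentiation.

**Lemma B.1.** *Let $0<\kappa\le\frac12$, $\ell\in\pi\mathbb N$ with $\kappa\ell\ge1$, $\rho=\ell^{-2}$ and $\alpha=(1-\kappa\cos z)^{-1}$. There are smooth functions $b$ (odd) and $W$ (even), supported in $[-3\ell,3\ell]$, such that, with $e=\rho W-bW'-\frac12W''$:*

1. *$|b|\le1$, and $b$, $\rho W$, $W''$ and $e/\kappa$ are uniformly smooth;*
2. *$e=0$ and $\rho W\ge\kappa$ on $[-2\ell,2\ell]$;*
3. *the probability density $m_0\propto\alpha^{-1}\exp(\int_0^z2b/\alpha)$ on $[-4\ell,4\ell]$ gives mass at most $Ce^{-\kappa\ell/8}$ to $\{|z|\ge2\ell\}$.*

*Proof.* Let $S$ be odd and uniformly smooth, with values in $[0,1]$ on $\mathbb R_+$, equal to $1$ on $[1,\ell]$ and to $0$ beyond $\ell+1$. Set

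$$2b=S(z)\,(\cos z+\kappa/4).$$

Over a period, $\cos z+\kappa/4$ has mean $\kappa/4$, whereas $(\cos z+\kappa/4)/\alpha$ has mean $-\kappa/4$. Hence, for $z\ge0$,

$$\int_0^z2b=\frac\kappa4\min\{z,\ell\}+O(1),\qquad\int_0^z\frac{2b}\alpha=-\frac\kappa4\min\{z,\ell\}+O(1). \tag{13}$$

The second relation bounds the mass in assertion 3 by $C\kappa\ell\,e^{-\kappa\ell/4}\le Ce^{-\kappa\ell/8}$.

Let $w$ be the even solution of $\frac12w''+bw'=\rho w$ with $w(0)=\kappa/\rho$. It satisfies

$$w'(z)=2\rho\int_0^zw(z')\exp\Big(-\int_{z'}^z2b\Big)dz',$$

so it is positive and increasing on $\mathbb R_+$. By (13), $w'(z)\le C\rho z\,w(z)$. Therefore $\kappa\le\rho w\le C\kappa$ and $w'\le C\kappa\ell$ on $[0,3\ell]$. On $[0,\ell+1]$, (13) gives the better bound $w'\le C\rho w/\kappa\le C$. The equation $w''=2\rho w-2bw'$ now shows, by induction, that $w''$ is uniformly smooth on $[-3\ell,3\ell]$.

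Let $W=\chi(z/\ell)w$, where $\chi$ is a fixed even cutoff, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Since $b$ vanishes where the cutoff varies,

$$e=-\ell^{-1}\chi'(z/\ell)\,w'-\tfrac12\ell^{-2}\chi''(z/\ell)\,w .$$

In that region $w''=2\rho w$, so $e/\kappa$ is uniformly smooth, and $W''=2\rho W-2e$ there. Assertions 1 and 2 follow. □

**Lemma B.2.** *Take $b$, $\alpha$ and $\mu_0$ as in Appendix A.3. Let $\Gamma(z,u)$ be a symmetric $2\times2$ matrix field with $\Gamma/\kappa$ uniformly smooth. If $\kappa$ is small enough, the operator*

$$b\,\partial_z+\tfrac12\alpha\,\partial_z^2+\tfrac12(I+\Gamma):D_u^2$$

*has stationary density $\mu_0F$, where $|F-1|\le C\kappa$ and $F$ is uniformly smooth. The constants do not depend on $\ell$ or $N$.*

*Proof.* Let $L_0=b\,\partial_z+\frac12\alpha\,\partial_z^2+\frac12\Delta_u$. Since $\frac12(\alpha\mu_0)'=b\mu_0$, the stationary equation reads

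$$L_0F=-\tfrac12D_u^2:(\Gamma F).$$

The semigroup of $L_0$ is the product of a Markov semigroup in $z$ and the heat semigroup in $u$. On functions with zero $u$-mean, it decays exponentially in the supremum norm, at a universal rate. So $L_0$ has a bounded inverse on these functions. By the interior Schauder estimates [22, Chapter 6], this inverse maps $C^{0,1/2}$ to $C^{2,1/2}$ with universal norm. It commutes with derivatives in $u$.

Let a circle denote subtraction of the $u$-mean. The linear part of the map

$$F\longmapsto1-\tfrac12D_u^2:L_0^{-1}\big[(\Gamma F)^\circ\big]$$

has norm at most $C\kappa$ on $C^{0,1/2}$. The fixed point has $u$-mean one, satisfies $|F-1|\le C\kappa$, and solves the stationary equation in the sense of distributions. This equation is uniformly elliptic with uniformly smooth coefficients, so interior regularity gives the derivative bounds. □

## B.3 Independent phases

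**Lemma B.3.** *For integers $D\ge1$ and $J\ge2$, there is a random smooth field $\phi:\mathbb T^D\to\mathbb R^3$ whose partial derivatives of order $i$ are bounded by $C_iD(JD)^i$, with the following property. For all $(y_1',\dots,y_n')$ outside a fixed set of measure at most $n^2(D+1)J^{-D}$, the values $\phi(y_1'),\dots,\phi(y_n')$ are independent and uniform modulo $\mathbb Z^3$.*

*Proof.* Consider the $D+1$ grids of cubes of side $1/J$, shifted along the diagonal by multiples of $1/(J(D+1))$. The *core* of a cube is the set of its points at distance at least $1/(2J(D+1))$ from its boundary. Each coordinate of a point is closer than this to the faces of at most one grid. Hence every point lies in some core.

For each cube $Q$, let $\chi_Q$ be a product of one-dimensional cutoffs, supported inside $Q$ and equal to $1$ on its core. Set $\phi=\sum_Q\zeta_Q\chi_Q$, with independent $\zeta_Q$ uniform on $[0,1]^3$. At most $D+1$ terms are nonzero at any point, which gives the derivative bounds.

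The exceptional set is the set where two of the points share a cube. Outside it, choose for each $i$ a cube $Q_i$ whose core contains $y_i'$. The variable $\zeta_{Q_i}$ enters $\phi(y_i')$ with coefficient one and enters none of the other values. Conditioning on the remaining variables proves the claim. □

## B.4 The information in a block

**Lemma B.4.** *Let $t\in\mathbb R^3$ have a rotation-invariant law, with $|t|\le1$. Let $(B_i^+)$ and $(B_i^-)$ be triples of symmetric $3\times3$ matrices, bounded by a universal constant, with the same quartic form. Set*

$$\mathbb P_\pm=\mathbb E_t\Big[\mathcal N\Big(0,I+\tau\sum_it_iB_i^\pm\Big)^{\otimes k}\Big].$$

*If $\tau\le c$ and $k\tau^2\le1$, then $\mathsf H^2(\mathbb P_+,\mathbb P_-)\le Ck(k-1)\tau^4$.*

*Proof.* All densities and norms are relative to $\mathcal N(0,I)^{\otimes k}$. Fix $t$ and a sign. Let $\Lambda_j$ be the likelihood ratio of the $j$-th vector, and let $Z_j=\Lambda_1\cdots\Lambda_j$, with $Z_0=1$.

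Gaussian integration gives $\|\Lambda_j-1\|_4\le C\tau$, and shows that $\mathbb E\Lambda_j^4$ and $\mathbb E\Lambda_j^{-2}$ are at most $1+C\tau^2$. Thus $\|Z_j\|_4\le C$ and $\|Z_k^{-1}\|_2\le C$.

For martingale differences $d_j$, the inequalities of Burkholder and Minkowski give $\|\sum_jd_j\|_4^2\le C\sum_j\|d_j\|_4^2$. A first application yields $\|Z_j-1\|_4^2\le Cj\tau^2$. A second yields

$$\Big\|Z_k-1-\sum_j(\Lambda_j-1)\Big\|_4^2=\Big\|\sum_j(\Lambda_j-1)(Z_{j-1}-1)\Big\|_4^2\le Ck(k-1)\tau^4 .$$

The density of $\mathbb P_\pm$ is $f_\pm=\mathbb E_tZ_k$. By Lemma 3.2, $\mathbb E_t\Lambda_j$ is the same for both signs. The linear terms therefore cancel, and $\|f_+-f_-\|_4^2\le Ck(k-1)\tau^4$.

Jensen's inequality gives $\|1/f_+\|_2\le C$. Finally,

$$\mathsf H^2(\mathbb P_+,\mathbb P_-)\le\mathbb E\,\frac{(f_+-f_-)^2}{f_+}\le\|f_+-f_-\|_4^2\,\|1/f_+\|_2\le Ck(k-1)\tau^4. \qquad\square$$

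# C A complementary result on offline control

Let actions $u$ range over a compact metric space. Suppose that the controlled drift $b(x,u)$ and reward $r(x,u)$ are known, continuous, and uniformly Lipschitz in $x$. Suppose also that $\sigma$ does not depend on the action. The data are generated as in Section 2.2, under a known smooth behavior drift $b(x)$. Define

$$\mathcal H(x,p)=\max_u\{r(x,u)+b(x,u)\cdot p\},\qquad g_v=\rho v-\mathcal H(\cdot,\nabla v)-\tfrac12a:D^2v .$$

Add the known quantity $\big(r+b\cdot\nabla v-\mathcal H(\cdot,\nabla v)\big)(X_{j-1})$ to $\delta_j(v)$. Lemma 3.1 remains valid for the new residual, with $K$ depending also on the bounds and Lipschitz constants of the controlled coefficients. Let $\pi_v$ be a measurable policy attaining the maximum in $\mathcal H(\cdot,\nabla v)$.

**Corollary C.1.** *Let $k\ge2$ and $K\sqrt{k\Delta t}\le\lambda\le1$. Assume **H1** for the optimal value function $V^*$, and **H2** for the new residual. Assume that, from an initial law $\nu$, the occupation law of every $\pi_v$, $v\in\mathcal V$, is at most $C_\mu\,\mu$. If $\hat v$ minimizes $\widehat U$, then with probability at least $1-\beta$,*

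$$\rho\int(V^*-V^{\pi_{\hat v}})\,d\nu\le C\sqrt{C_\mu\lambda_k}.$$

*Proof.* Since $g_{V^*}=0$, inequality (4) gives $\|g_{\hat v}\|_\mu^2\le C\lambda_k$. For a policy $\pi$ with occupation law $m^\pi$, Itô's formula gives

$$\rho\int(\hat v-V^\pi)\,d\nu\ge\int g_{\hat v}\,dm^\pi,$$

with equality for $\pi=\pi_{\hat v}$. Subtract the inequality for the optimal policy $\pi_{V^*}$ from this equality. Each of the two resulting integrals is at most $\sqrt{C_\mu}\,\|g_{\hat v}\|_\mu$ in absolute value. □
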